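# Kernel Query By Committee in Nearly Quadratic Time per Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilad-Bachrach, Navot and Tishby showed that a vote of the *Query By Committee* (QBC) algorithm can be held using inner products only, in time polynomial in the number $k$ of labels and in the inverse accuracy $1/\epsilon$. The best published samplers need at least about $k^3$ operations for such a vote. We show that when the target is drawn from the prior, as in the analysis of QBC, each vote takes $\tilde O(k^2)$ expected time and each new label takes $\tilde O(k^2)$ amortized expected time. This is nearly linear in the size of the Gram matrix and includes all preprocessing. The bound holds for every kernel and every set of instances, needs no margin assumption, and is polylogarithmic in $1/\epsilon$.

## 1 Introduction

In many learning problems instances are plentiful and labels are costly. An *active* learner takes advantage of this by choosing which labels to pay for. In the *filtering* model it watches a stream of instances and decides, for each one, whether to ask the teacher about it.

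The QBC algorithm [24] makes this decision by drawing two random hypotheses from the *version space*, the set of hypotheses that agree with all known labels. It asks for the label when the two disagree. Freund et al. [7] proved that, for a random target and under a condition on the information gain, the error decreases exponentially in the number of labels.

The computational difficulty lies in drawing the hypotheses. For linear separators, Bachrach, Fine and Shamir [1] reduced this task to sampling from a convex body. Gilad-Bachrach, Navot and Tishby [8] showed that after $k$ labels a body of dimension $k+1$ suffices, which makes kernels usable. They put the cost at $O^*(k^3)$ per vote and $O^*(k^5)$ per label. The second figure is the price of *rounding* the body, that is, of finding coordinates in which a random walk mixes quickly.

Here we reduce both costs to $\tilde O(k^2)$ arithmetic operations. Estimating a covariance matrix takes about $k$ samples, and we can afford only polylogarithmically many per label. We therefore keep just one weight for each labeled instance. A billiard ball moves in the version space, and a weight is halved when the ball has stopped pressing on the corresponding wall. We prove that these weights keep the walk fast, and that each of them changes only logarithmically many times in the whole run.

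## 2 The Query By Committee Algorithm and Its Sampling Problem

Instances are unit vectors in $\mathbb R^d$, accessed through inner products. The label of $x$ is $\operatorname{sign}(w^*\cdot x)$, where the target $w^*$ has a uniformly random direction. Given labeled instances $(x_i,y_i)$, the version space is

$$V=\{w:\ \|w\|=1,\ y_i\,w\cdot x_i>0\text{ for all }i\}.$$

> **Algorithm 1** Query By Committee [24], stopping rule omitted
>
> For each arriving instance $x$:
> 1. Call **Vote**$(x)$ twice. Each call draws a random hypothesis $h$ from $V$ and predicts $\operatorname{sign}(h\cdot x)$.
> 2. If the predictions differ, obtain the label $y$ and call **Label**$(x,y)$, which updates $V$.

Theorem 1 of [8] implements a vote in time $(k/\epsilon)^{O(1)}$, with the guarantee

$$\big|\Pr_h[h\cdot x>0]-\Pr_{w\in V}[w\cdot x>0]\big|<\epsilon. \tag{1}$$

Its proof shows that $V$ may be replaced by $V\cap S$, where $S$ is the span of $x$ and the labeled instances [8, Lemma 2]. An implementation based on hit-and-run followed in [9].

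Sampling algorithms have improved since then. Liu, Peng, Stepin and Tang [18] round a $k$-dimensional body with $\tilde O(k^3)$ membership tests, which is optimal in that model. A further sample then takes $\tilde O(k^2)$ tests, each of which involves $k$ constraints in our case. Gu, Shi, Tian and Yang [10] sample a polytope with $O(k)$ facets in $\tilde O(k^{\omega+1})$ operations, where $\omega$ is the exponent of matrix multiplication. Both methods need a ball inside the body and depend on the logarithm of its radius. Jiang and Chen [13] ask whether a Gaussian truncated to an orthant of $\mathbb R^k$, which is the form our problem takes, can be sampled in fewer than $k^3$ operations.

The online samplers of [15, 20] treat smooth or slowly drifting distributions, whereas one label may remove half of the version space. We know of no published bound below $k^3$ per vote or per label, even on average.

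## 3 Online Kernel QBC - A Method for Tracking the Version Space

Fix any pool of at most $N$ instances, independent of the target. A *session* is a sequence of at most $N$ Vote and Label requests on instances of the pool, in which no instance is labeled twice. Each request may depend on the learner's own randomness and on the *transcript*, which lists the earlier requests, predictions and labels. A run of QBC is a session. We count operations on real numbers, with unit cost for elementary functions and for standard random variables.

Our result is as follows.

**Theorem 1** *There is an algorithm which, given $N$ and $\epsilon\in(0,1/2)$, serves any session and returns a hypothesis for each Vote request. If the session contains at most $k$ Label requests, then:*

1. *Each Vote request takes expected time $k^2\log^{O(1)}(N/\epsilon)$. All the Label requests together take expected time $k^3\log^{O(1)}(N/\epsilon)$.*
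2. *Let $\Delta_j$ be the total variation distance between the law of the $j$-th hypothesis, given the target and the preceding transcript, and the uniform law on the current $V\cap S$. Then $\mathbb E\sum_j\Delta_j\le\epsilon$.*
3. *A request reads only the inner products of its instance with the labeled instances.*

*Expectations are over the target and the randomness of the learner and the algorithm.*

If the algorithm is run with accuracy $\epsilon^2$, then with probability at least $1-\epsilon$ inequality (1) holds for all votes simultaneously. Part 2 also implies that the joint law of the target and the transcript is within $\epsilon$ of its law under exact sampling. The analysis of [7] therefore applies with an additional failure probability $\epsilon$.

Unlike the theorem of [8], Theorem 1 concerns a sequence of calls with a random target. It makes no claim about an isolated call on worst-case labels.

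The proof uses the following notation.

- Let $n=\max(N/\epsilon,n_0)$, $L=\lceil C_0\log n\rceil$ and $\lambda=n^{-100}$. Here $C_0$ and then $n_0$ are large absolute constants. Other absolute constants are written $c$ and $C$. An event is *negligible* if its probability is at most $n^{O(1)}e^{-L/3}$. We choose $C_0$ so that this is below $n^{-200}$.
- Take $w^*\sim N(0,I)$. Until the last step of the proof, we replace the label of $x$ by $\operatorname{sign}(w^*\cdot x+\sqrt\lambda\,\xi_x)$, where the $\xi_x$ are independent standard Gaussians.
- After $t$ labels, let $X$ have rows $y_ix_i$ and let $Q=(XX^\top+\lambda I)^{-1}$. Given the transcript, the margins $z_i^*=y_i(w^*\cdot x_i+\sqrt\lambda\,\xi_{x_i})$ have the law
$$\mu_t(dz)\propto e^{-z^\top Qz/2}\,\mathbf 1[z\ge0]\,dz\qquad\text{on }\mathbb R^t .$$
- Let $m(t)$ and $\Sigma_t$ be the mean and covariance of $\mu_t$. *Wall $i$* is the facet $z_i=0$. Let $f_i(t)$ be the density of $z_i$ at $0$, and put $p_i(t)=f_i(t)m_i(t)$.
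- Let $q_t$ be the probability that the $t$-th label had, given the transcript, just before it was revealed. For $s<t$, the first $s$ coordinates of $\mu_t$ have density at most $1/(q_{s+1}\cdots q_t)$ with respect to $\mu_s$.
- For weights $\phi_i>0$, put $\Phi=\operatorname{diag}(\phi_i)$ and $M=Q+\Phi^2$.

We also use three standard facts.

**(F1)** A log-concave variable $Z\ge0$ with mean $m$ has density at most $1/m$ at $0$. It satisfies $\mathbb EZ^2\le2m^2$, $\Pr[Z\ge m]\ge1/e$ and $\Pr[Z>sm]\le e^{1-s}$. Any log-concave $Z$ satisfies $\mathbb E|Z-a|\ge c\sqrt{\operatorname{Var}Z}$ for all $a$. A change of measure with density at most $e^L$ multiplies its variance by at most $CL^2$.

**(F2)** A log-concave law on $\mathbb R^t$ with covariance $\Sigma$ has Poincaré constant at most $C\log(t+1)\|\Sigma\|$ [14]. Under a law with Poincaré constant $\Gamma$, every 1-Lipschitz $F$ satisfies $\|F-\mathbb EF\|_r\le Cr\sqrt\Gamma$ for $r\ge1$.

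**(F3)** A standard Gaussian restricted to a convex set, denoted $\pi$, has covariance at most $I$. It satisfies Talagrand's inequality $W_2^2(\nu,\pi)\le2\,\mathrm{KL}(\nu\|\pi)$ [25].

Since the orthant is a cone, $\mathbb E z^\top Qz=t$ under $\mu_t$. Integration by parts gives $\mathbb E z_i(Qz)_i=1$. Moreover $z_i^2\le2z^\top Qz$ and $(Qz)_i^2\le z^\top Qz/\lambda$. With (F1), these give

$$n^{-51}\le m_i(t)\le n,\qquad f_i(t)\le n^{51}. \tag{2}$$

The first lemma says that it costs information to change a mean margin whose $p_i$ is large. It is a Gaussian counterpart of the centered logarithmic Brunn–Minkowski inequality of Liu, Sun and Xiong [17], and we use it only as a tool. The tensor estimate (4) and the density argument are those of [21]; see also [11]. We derive the form that we need.

**Lemma 1** *Let $\vartheta(s)=s-1-\log s$. Every law $\nu\ll\mu_t$ with mean $m'$ satisfies*
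$$\mathrm{KL}(\nu\|\mu_t)\ge\sum_i p_i(t)\,\vartheta\big(m_i'/m_i(t)\big).$$

**Proof:** We may assume $t\ge2$, by appending an independent coordinate if necessary. Let $m,\Sigma,f$ refer to the tilt of $\mu_t$ by $e^{\eta\cdot z}$. We first prove that, for every $\eta$,

$$\Sigma^{-1}\succeq Q+\operatorname{diag}(f_i/m_i). \tag{3}$$

Put $\chi(s)=e^{-\kappa s}$ and $U(z)=\frac12z^\top Qz-\eta\cdot z+\sum_i\chi(z_i)$. For now, expectations refer to the density proportional to $e^{-U}$ on $\mathbb R^t$, and $\bar z=z-\mathbb Ez$.

The potential $U$ is smooth and uniformly convex. Hence there is a smooth $\psi$, with bounded positive definite Hessian, such that $\nabla\psi$ is a diffeomorphism of $\mathbb R^t$ carrying the density $e^{-\psi}$ to the law of $\bar z$. This is the moment map of [4]; for the regularity see [17, §3.1] and [21, §3].

Regard $\tau=\nabla^2\psi$ as a function of $\bar z$. Summing over repeated indices, put
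$$\delta_i=\partial_i-\partial_iU,\qquad D_i=\tau_{ij}\partial_j,\qquad Au=-\delta_i(\tau_{ij}\partial_ju).$$
The $D_i$ are the partial derivatives in the variable of $\psi$. The adjoints of $\partial_i$ and $D_i$ are $-\delta_i$ and $\bar z_i-D_i$, and consequently $\delta_j\tau_{ij}=-\bar z_i$.

For $u\in C_c^\infty$ let $B=\nabla^2u$, $H=\tau B$, $G=\tau B\tau$ and $Y=\tau\nabla(A-1)u$. Direct differentiation gives
$$Y_i=-\delta_jG_{ij}=(\bar z_b-D_b)H_{ib}.$$
In particular $\mathbb EY=0$. Integrating by parts with each of the two expressions, we get
$$\mathbb E\operatorname{tr}(\nabla Y\,H)=\mathbb E\big[\partial_lG_{ij}\,\partial_jH_{li}+\operatorname{tr}(\nabla^2U\,HG)\big]=\mathbb E\big[D_aH_{ib}\,D_bB_{ai}+\operatorname{tr}H^2\big].$$

At a given point, choose linear coordinates in which $\tau=I$. Put $T=\nabla^3u$ and $P_{lij}=\psi_{lia}B_{aj}$, and let $\bar P$ be the symmetrization of $P$. The two derivative terms above add up to
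$$2|T|^2+4\langle T,P\rangle+|P|^2+P_{lij}P_{lji}=2|T+\bar P|^2+\tfrac13\big(|P|^2-P_{lij}P_{lji}\big)\ge0 .$$
Also $\operatorname{tr}(\nabla Y-H)^2\ge0$, because $(\nabla Y-H)\tau$ is symmetric. Adding the two formulas therefore gives

$$\mathbb E\operatorname{tr}(\nabla Y)^2\ge2\,\mathbb E\operatorname{tr}(\nabla Y\,H)-\mathbb E\operatorname{tr}H^2\ge\mathbb E\operatorname{tr}(\nabla^2U\,G\tau^{-1}G). \tag{4}$$

From here on sums are explicit, and $\chi_i=\chi(z_i)$. Put $c_i=\mathbb E\chi_i''\tau_{ii}=\mathbb E\bar z_i\chi_i'$. We have $(G\tau^{-1}G)_{ii}\ge G_{ii}^2/\tau_{ii}$ and $\mathbb E\chi_i''G_{ii}=\mathbb E\chi_i'Y_i$. By Cauchy–Schwarz, the right side of (4) is at least $\sum_i(\mathbb E\chi_i'Y_i)^2/c_i$.

Now fix a vector $\theta$ and apply Bochner's identity to the field $Z=\theta+Y$. Using $\chi'^2=\chi\chi''$, we obtain
$$\begin{aligned}\mathbb E\big(\theta\cdot\nabla U+A(A-1)u\big)^2&=\mathbb E\operatorname{tr}(\nabla Y)^2+\mathbb EZ^\top\nabla^2U\,Z\\&\ge\theta^\top Q\theta+\sum_i\Big[\frac{(\mathbb E\chi_i'Y_i)^2}{c_i}+\frac{(\mathbb E\chi_i'Z_i)^2}{\mathbb E\chi_i}\Big]\\&\ge\theta^\top Q\theta+\sum_i\frac{(\mathbb E\chi_i')^2}{c_i+\mathbb E\chi_i}\,\theta_i^2 .\end{aligned}\tag{5}$$

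Since $\tau$ is bounded, $A$ is the weighted Laplacian of a complete metric. Its powers are therefore essentially self-adjoint on $C_c^\infty$ [3], and the functions $A(A-1)u$ are dense in the orthogonal complement of $\ker A\oplus\ker(A-1)$. The first kernel consists of the constants. The second consists of the linear functions of $\bar z$, because $A\bar z_i=\bar z_i$ and $\mathbb E[Au\,(A-1)u]=\mathbb E\operatorname{tr}(\tau\nabla^2u)^2$.

The infimum over $u$ of the left side of (5) is thus the squared norm of the projection of $\theta\cdot\nabla U$ on the affine functions. This equals $\theta^\top\operatorname{Cov}(z)^{-1}\theta$, since $\mathbb E\nabla U=0$ and $\mathbb E\bar z\nabla U^\top=I$.

Let $\kappa\to\infty$. Integration by parts, on $\mathbb R^t$ and on the orthant, gives
$$-\mathbb E\chi_i'\to(Qm-\eta)_i=f_i,\qquad c_i\to1-(\Sigma Q)_{ii}=f_im_i,\qquad\mathbb E\chi_i=-\mathbb E\chi_i'/\kappa\to0 .$$
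This proves (3).

Finally, let $\Lambda^*$ be the Legendre transform of $\eta\mapsto\log\mathbb E_{\mu_t}e^{\eta\cdot z}$, and put $g(m)=\frac12m^\top Qm-\Lambda^*(m)$. Each $m>0$ is the mean of exactly one tilt, and there $\nabla g=f$ and $\nabla^2g=Q-\Sigma^{-1}$. So (3) says that $g$ is concave in the variables $\log m_i$. At $m=m(t)$ we have $\Lambda^*(m)=0$ and $Qm=f$. Hence
$$\mathrm{KL}(\nu\|\mu_t)\ge\Lambda^*(m')\ge f\cdot(m'-m)-\sum_if_im_i\log(m_i'/m_i),$$
which is the claim. □

A small $p_i$ can be measured only over many rounds, during which $\mu_t$ changes. The next lemma shows that such old measurements suffice.

**Lemma 2** *Assume $q_1,\dots,q_t\ge e^{-L}$. Suppose that for each $i\le t$ there is an integer $1\le W_i\le t-i+1$ such that $\phi_im_i(t)\le1/W_i$ and*
$$W_i=t-i+1\qquad\text{or}\qquad\sum_{s=t-W_i+1}^{t}p_i(s)\ge1 .$$
*Then $\|\Phi\Sigma_t\Phi\|\le CL^2$.*

**Proof:** Let $\theta$ be a top unit eigenvector of $\Phi\Sigma_t\Phi$. Let $\nu$ be $\mu_t$ conditioned on $\theta\cdot\Phi z$ exceeding its median, and write its mean as $m_i'=(1+d_i)m_i(t)$. Then $|d_i|\le1$, and (F1) gives
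$$c\,\|\Phi\Sigma_t\Phi\|\le\|\Phi(m'-m(t))\|^2\le\sum_id_i^2/W_i^2 .$$

Fix $s\le t$. The marginals of $\nu$ and $\mu_t$ on the first $s$ coordinates have divergence at most $L(t-s+1)$ from $\mu_s$. Apply Lemma 1 to both marginals, and add the results using
$$\vartheta(a)+\vartheta(b)=2\vartheta\Big(\frac{a+b}2\Big)-\log\Big(1-\frac{(a-b)^2}{(a+b)^2}\Big)\ge\frac{(a-b)^2}{(a+b)^2}.$$
The old means $m_i(s)$ cancel in the last ratio, and we get
$$\sum_{i\le s}p_i(s)\,d_i^2\le18L(t-s+1).$$

The walls with $W_i=t-i+1$ contribute at most $\sum_jj^{-2}<2$ to $\sum_id_i^2/W_i^2$. Every other wall satisfies $W_i^{-2}\le\sum_{s=i}^tp_i(s)/(t-s+1)^2$. Together these walls contribute at most $\sum_{s\le t}18L/(t-s+1)\le CL^2$. □

We next describe the walk. Billiards were proposed for version spaces in [12, 23]. We combine the exactly solvable dynamics of Pakman and Paninski [22] with the auxiliary variable of the proximal sampler [2, 16].

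A *flight* from $z$ draws $u\sim N(\Phi z,I)$ and a velocity $v\sim N(0,M^{-1})$. It then follows the equation $\ddot z=-(z-M^{-1}\Phi u)$. On hitting wall $i$, the velocity changes to
$$v+\iota M^{-1}e_i,\qquad\text{where }\iota=2|v_i|/(M^{-1})_{ii}.$$
We call $\iota$ the *impulse* of the hit. Let $J_i$ be the total impulse at wall $i$ in a flight of unit duration. A *step* is a flight whose duration is exponential with mean 1.

**Lemma 3** *Let $z\sim\mu_t$, and suppose that $\Phi z$ has Poincaré constant at most $\Gamma$, where $\Gamma\ge1$. Then:*

1. *A flight preserves $\mu_t$. It hits wall $i$ at expected rate at most $f_i/\phi_i$, and $\mathbb EJ_i=f_i$.*
2. *The transition operator of a step is self-adjoint and positive semidefinite, with spectral gap at least $1/(9\Gamma)$.*
3. *$\|m_iJ_i\|_r\le C\Gamma r^2$ for all $r\ge1$.*

Parts 1 and 2 use known methods [5, 6, 18]. Part 3 is what allows us to measure $p_i$ by tossing coins.

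**Proof:** Given $u$, the vector $\zeta=M^{1/2}(z-M^{-1}\Phi u)$ is a standard Gaussian restricted to a polyhedron. Call its law $\pi$. In these coordinates the velocity is a standard Gaussian, $\ddot\zeta=-\zeta$, and a hit is a mirror reflection which adds $\iota\nabla_\zeta z_i$ to the velocity.

1) Under the stationary law, the flux through wall $i$, averaged over $u$, is
$$f_i\,\mathbb E(v_i)_-\le f_i\sqrt{(M^{-1})_{ii}}\le f_i/\phi_i.$$
Weighted by the impulse, the flux is $2f_i\,\mathbb E(v_i)_-^2/(M^{-1})_{ii}=f_i$.

As long as it is defined, the flow is injective and preserves volume and energy. The law of the surviving trajectories is thus dominated by the stationary law, and the flux bound excludes an accumulation of hits. Tangential hits and hits at two walls at once arise from a null set. So the flow is almost surely defined for all times, and it is stationary.

2) First replace the walls by the potential $U=\frac12\|\zeta\|^2+\kappa\sum_i(z_i)_-^3$. Let $\mathcal L$ be the skew-adjoint generator of the Hamiltonian flow, and let $P$ be the operator of a step. By velocity reversal $P$ is self-adjoint, and $\langle g,Pg\rangle=\langle g,(1-\mathcal L^2)^{-1}g\rangle\ge0$.

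For $h\in C_c^\infty$ put $F=\dot\zeta\cdot\nabla h$. The average of $\mathcal LF$ over the velocity is $a=\Delta h-\nabla U\cdot\nabla h$, and $\|\mathcal LF\|^2=\|a\|^2+2\|\nabla^2h\|^2$. Bochner's identity gives $\|\nabla^2h\|^2+\|F\|^2\le\|a\|^2$. By the spectral theorem and Cauchy–Schwarz,
$$\langle g,a\rangle^2=\langle g,\mathcal LF\rangle^2\le\langle g,(1-P)g\rangle\big(\|F\|^2+\|\mathcal LF\|^2\big)\le3\langle g,(1-P)g\rangle\|a\|^2 .$$
The functions $a$ are dense among the functions of mean zero, so the gap is at least $1/3$.

Now let $\kappa\to\infty$. Near a single wall the tangential motion is unchanged. The normal motion is conservative, so it returns with reversed velocity after a time that tends to zero. Almost every trajectory therefore converges to the reflected one. The gap bound passes to the limit for bounded continuous $g$, and then for all $g$.

It follows that the Dirichlet form of a full step is at least $\frac13\mathbb E\operatorname{Var}(g|u)$. The law of $u$ has Poincaré constant at most $\Gamma+1$, and (F3) gives
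$$\|\nabla_u\mathbb E(g|u)\|^2=\|\operatorname{Cov}(g,\Phi z|u)\|^2\le\operatorname{Var}(g|u).$$
Hence $\operatorname{Var}g\le(\Gamma+2)\,\mathbb E\operatorname{Var}(g|u)$, which proves part 2.

3) Fix $u$ and put $\ell=-\log\pi(z_i\ge m_i)$. Choose a compact convex subset $\Omega$ of the polyhedron on which $z_i\ge m_i$, with $\pi(\Omega)\ge e^{-\ell-1}$. Let $T$ be the Brenier map from $\pi$ to $\pi(\cdot|\Omega)$. It extends to the gradient of a convex function on $\mathbb R^t$, with values in $\Omega$. Put $D=T(\zeta)-\zeta$ and $F=\dot\zeta\cdot D$.

Suppose first that $T$ is smooth. A hit at wall $j$ increases $F$ by $\iota\,z_j(T(\zeta))$. This is nonnegative, and it is at least $\iota m_i$ when $j=i$. Between hits,
$$-\dot F=g:=\dot\zeta^\top(I-\nabla T)\dot\zeta+\zeta\cdot D.$$
Thus $m_iJ_i\le F(1)-F(0)+\int_0^1g$. By stationarity, conditionally on $u$,
$$\|m_iJ_i\|_r\le2\|F\|_r+\|g_+\|_r. \tag{6}$$
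In general, apply this argument to mollifications of $T$. They take values in $\Omega$, and their derivatives are positive semidefinite and converge almost everywhere to the Alexandrov derivative $\nabla T$. Since $g_+\le\|\dot\zeta\|^2+\|\zeta\|\|D\|$, dominated convergence gives (6).

The Monge–Ampère equation holds almost everywhere [25], and it gives $\det\nabla T\ge e^{\zeta\cdot D-\ell-1}$. Averaging over the velocity,
$$\mathbb E_{\dot\zeta}\,e^{g/2}=e^{\zeta\cdot D/2}(\det\nabla T)^{-1/2}\le e^{(\ell+1)/2}.$$
So $\|g_+\|_r\le C(r+\ell)$.

Next, suppose the set $E=\{\|D\|>s\}$ has measure $a>0$. The map $T$ is optimal between $\pi(\cdot|E)$ and its image, and both laws have density at most $e^{\ell+1}/a$ with respect to $\pi$. By (F3), $s^2\le8(\ell+1+\log(1/a))$. This tail bound gives $\|F\|_r\le C(r+\ell)$.

It remains to average over $u$. By (F3),
$$\|\nabla_u\ell\|=\big\|\Phi\big(\mathbb E[z|u,z_i\ge m_i]-\mathbb E[z|u]\big)\big\|\le\sqrt{2\ell},$$
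so $\sqrt\ell$ is 1-Lipschitz. By (F1), $\mathbb Ee^{-\ell}\ge1/e$, and hence $\Pr[\ell\le2]\ge1/5$. Now (F2) gives $\|\ell\|_r\le C\Gamma r^2$. □

We can now state the algorithm. It keeps the weights and one particle $z$, which is initially the empty vector. To *refresh* means to move the particle by $L^8$ steps.

> **Algorithm 2** Tracking the version space
>
> **Vote**$(x)$. Draw standard Gaussians $w_0\in S$ and $\xi\in\mathbb R^t$. Return the unit vector in the direction of
> $$w=w_0+X^\top Q\,(z-Xw_0-\sqrt\lambda\,\xi).$$
> Then refresh.
>
> **Label**$(x_t,y_t)$. A *trial* extends a copy of $z\in\mathbb R^{t-1}$ by a coordinate $z_t$, drawn from its conditional law under $N(0,XX^\top+\lambda I)$. The trial *succeeds* if $z_t>0$. Refreshes in steps 1 and 2 use the walk for $\mu_{t-1}$.
>
> 1. Make trials, refreshing after each, until $L$ of them succeed. Clip their coordinates to $[n^{-100},n^{100}]$ and round them up to powers of two. Let $\hat m_i(t)$ be the largest $i$-th coordinate among the successful trials.
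> 2. Set $\phi_t=1/\hat m_t(t)$ and refresh. Make further trials, refreshing after each failure. The first success becomes the new particle.
> 3. Run a flight of unit duration from a copy of $z$. For each $i\le t$, toss a coin $B_i(t)$ with probability of heads $\min(1,\hat m_i(t)J_i/L^9)$. Refresh.
> 4. Let $W_i(t)$ be the least $W$ such that the last $W$ coins of wall $i$ contain $L$ heads. If there is no such $W$, put $W_i(t)=t-i+1$.
> 5. Look for the first $i$ with $\phi_i>1/(W_i(t)\hat m_i(t))$, and refresh. If one was found, halve $\phi_i$ and repeat this step.

By Gaussian conditioning, the vector $w$ in Vote has the law of the projection of $w^*$ on $S$, given $z^*=z$.

We maintain an orthonormal basis of the span of the labeled instances, the Cholesky factor of $XX^\top+\lambda I$ with its inverse, and $M^{-1}$. All of them are computed from inner products. Adding an instance or changing a weight takes $O(k^2)$ operations, by Gram–Schmidt and the Sherman–Morrison formula. A velocity is obtained by applying $M^{-1}$ to a sum of independent $N(0,Q)$ and $N(0,\Phi^2)$ vectors. Between hits each coordinate is a sinusoid. A flight therefore costs $O(k^2)$, plus $O(k)$ per hit.

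The weights are computed from the same particle that they later move, and we must control this dependence. An *action* is a vote, a trial, the choice of $\phi_t$, the measurement in step 3, or a search in step 5. The *0-record* lists the predictions, the success or failure of each trial, the initial weights and the results of the searches. For $i\ge1$, the *$i$-record* also lists the rounded $i$-th coordinates in step 1 and the coins $B_i$.

Call a state *sound* if $\Phi z$ has Poincaré constant at most $L^6$ under the current $\mu_t$. For the analysis, we stop the run at the first unsound state or after $n^{10}$ actions. The next lemma uses the coupling device of [19].

**Lemma 4** *Fix the target, the noises $\xi_x$ and the learner's randomness. For each $i\ge0$, the stopped run agrees, outside a negligible event, with an $i$-ideal run. In that run, at the start of every action, the law of the particle given the $i$-record is the current $\mu_t$.*

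**Proof:** The record determines the requests, the labels and the weights. Suppose that the particle has law $\mu_t$ given the record. The next action appends one of at most $n^2$ symbols, which may depend on the whole past.

Given a symbol of probability $a$, the particle has density at most $1/a$ with respect to $\mu_t$. The refresh that follows uses the weights in force before the action. By Lemma 3 it brings the particle within total variation distance $e^{-L}/\sqrt a$ of $\mu_t$. The average of this bound over the symbols is at most $ne^{-L}$. We correct the particle with at most this probability, so that its law given the extended record is exactly $\mu_t$.

The only action without a refresh is the final success in step 2. It is an exact rejection sample and needs no correction. A union bound over the actions completes the proof. □

Call $\{t-W_i(t)+1,\dots,t\}$ the *window* of wall $i$ at time $t$.

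**Lemma 5** *Outside a negligible event, no unsound state occurs and the following hold throughout the stopped run:*

1. *$q_t\ge e^{-L}$, and $m_i(t)\le Lm_i(s)$ for $i\le s\le t$.*
2. *$m_i(t)\le\hat m_i(t)\le2Lm_i(t)$, and the $t$-th label uses at most $CL/q_t$ trials.*
3. *If $W_i(t)<t-i+1$, then the sum of $p_i(s)$ over the window is at least 1.*
4. *Some $s$ in the window has $p_i(s)\le5L^{10}/W_i(t)$.*

**Proof:** 1) A label with $q_t<e^{-L}$ occurs with probability at most $e^{-L}$. By (F1), $\Pr[z_i^*>Lm_i(s)]\le e^{1-L}$. If $m_i(t)>Lm_i(s)$, then this same event has conditional probability at least $1/e$ at time $t$. Hence $\Pr[m_i(t)>Lm_i(s)]\le e^{2-L}$.

2) In the $i$-ideal run, each trial succeeds with conditional probability $q_t$, and a success has conditional law $\mu_t$. Apply (F1), (2) and a Chernoff bound.

3) In the $i$-ideal run, let $\beta_s$ be the conditional probability that $B_i(s)$ is heads. Lemma 3 with $r=L$ gives $\|m_iJ_i\|_L\le L^9/e$, so $\mathbb E(m_iJ_i/L^9-1)_+\le e^{-L}$. When part 2 holds, it follows that
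$$p_i(s)/L^9-e^{-L}\le\beta_s\le p_i(s). \tag{7}$$
Count heads as 1 and tails as 0. Over any fixed interval of times, $\exp\big(\sum B_i(s)-(e-1)\sum\beta_s\big)$ has mean at most 1. So it is negligible that some interval has $L$ heads while $\sum\beta_s\le1$. Together with (7), this proves part 3.

4) Similarly, $\exp\big((1-1/e)\sum\beta_s-\sum B_i(s)\big)$ has mean at most 1. So it is negligible that some interval has at most $L$ heads while $\sum\beta_s\ge4L$. A window has at most $L$ heads, and therefore contains an $s$ with $\beta_s\le4L/W_i(t)$. Now use (7).

Lemma 4 transfers these statements to the actual run, and we take a union bound over $i$.

We prove soundness by induction. When the $t$-th Label request ends, $\phi_im_i(t)\le1/W_i(t)$ for all $i$. Lemma 2 then gives $\|\Phi\Sigma_t\Phi\|\le CL^2$. On passing to $\mu_{t+1}$, the block of the old coordinates has norm at most $CL^4$, by (F1) and part 1. The new diagonal entry is at most 1, by (F1) and part 2. Halving weights cannot increase the norm. So the norm is always at most $CL^4$, and (F2) bounds the Poincaré constant by $CL^5\le L^6$. □

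Lemma 5 shows that the weights are small enough for fast mixing. We still have to show that they are large enough to keep the number of hits low.

**Proof (theorem 1):** Run Algorithm 2, and give arbitrary answers once $n^{10}$ operations have been spent. Part 3 holds by construction.

*The number of hits.* On the event of Lemma 5, each $t'\ge i$ has an $s\in[i,t']$ with
$$\frac1{W_i(t')\hat m_i(t')}\ge\frac{f_i(s)m_i(s)}{10L^{11}m_i(t')}\ge\frac{f_i(s)}{10L^{12}}.$$
By (2), the left side is also at least $2n^{-3}$. A weight never falls below half of the smallest such threshold seen so far. So each weight is halved $O(L)$ times, and while the walk runs on $\mu_t$,
$$\frac{f_i(t)}{\phi_i}\le20L^{12}\rho_i(t),\qquad\text{where }\rho_i(t)=\max_{i\le s\le t'\le t}\frac{f_i(t')}{\max(f_i(s),n^{-3})}. \tag{8}$$

Let $\mathcal H_t$ be the transcript up to the $t$-th label, frozen if the session ends earlier. For $t\ge i$,
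$$f_i(t)=\lim_{a\downarrow0}\Pr[z_i^*<a\mid\mathcal H_t]/a,$$
so $f_i(t)$ is a nonnegative supermartingale by Fatou's lemma.

Fix a power of two $a\in[n^{-3},2n^{51}]$. Consider the supremum of $f_i/a$ from the first time that $f_i\le a$, taken to be zero if there is no such time. It exceeds $r$ with probability at most $1/r$, and it is at most $n^{54}$. Its mean is therefore $O(L)$. There are $O(L)$ values of $a$, and $\rho_i(k)$ is at most twice the sum of these suprema. Hence
$$R(t):=k+\sum_{i\le t}\rho_i(t)\qquad\text{satisfies}\qquad\mathbb ER(k)\le CkL^2. \tag{9}$$

*Running time.* Charge each action $CL^8\big(k^2+k\sum_if_i(t)/\phi_i\big)$. By Lemma 3, in the 0-ideal run this bounds the conditional expected cost of the action and its refresh. By (2) and the clipping, the total charge is always below $n^{180}$. Negligible events can therefore be ignored, both in the charges and in the truncated running time.

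By (8), an action on $\mu_t$ is charged at most $kL^{O(1)}R(t)$. A vote is a single action, so by (9) its expected cost is $k^2L^{O(1)}$. Apart from trials, all the Label requests together make $O(kL)$ actions, at expected cost $k^3L^{O(1)}$.

The trials for the $t$-th label are charged at most $kL^{O(1)}R(t-1)/q_t$. There are only two possible labels, so the conditional mean of $1/q_t$ is at most 2. The trials thus also cost $k^3L^{O(1)}$ in total. In particular the expected total time is at most $n^4$, and the limit $n^{10}$ is reached with probability at most $n^{-6}$.

*Removing the noise.* The noise changes the label of some instance of the pool with probability at most $N\sqrt\lambda\le n^{-49}$. Since the running time is truncated, part 1 holds for the true labels as well.

For part 2 we use the following fact twice. If two joint laws of a pair are within $\delta$ in total variation, then the conditional laws of the second variable given the first are within $2\delta$ on average.

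In the 0-ideal run, given the target and the transcript, each hypothesis is the normalized projection on $S$ of a sample from the noisy posterior. If that run stops, continue it with exact samples of this kind. It is then within $2n^{-6}$ of the actual run with true labels. So each actual hypothesis is within $4n^{-6}$ of this conditional law, on average.

Next, compare the laws of the pair (transcript, $w^*$) under true and noisy labels. The noisy posterior is on average within $2n^{-49}$ of the true posterior. The true posterior is the standard Gaussian restricted to the cone over $V$, and its normalized projection on $S$ is uniform on $V\cap S$. Hence $\mathbb E\Delta_j\le5n^{-6}$. Summing over at most $N$ votes proves part 2. □

## 4 Summary of Results and Further Study

We have shown that kernel QBC can be run in $\tilde O(k^2)$ amortized expected time per instance. Up to logarithms, this is the cost of updating a Cholesky factor of the Gram matrix. The version space is never rounded from scratch. Old measurements of the pressure on the walls control its present covariance. The pressures are supermartingales, so the weights never have to be raised.

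Three questions remain. First, the supermartingale argument needs a random target, and we do not know whether the same amortized bound holds for adversarial labels. Second, our analysis counts exact real operations, and we have not studied the effect of finite precision. Third, the powers of $L$ are large and were not optimized, so experiments are needed to learn how short a refresh can be in practice.
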